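# A Short Proof of the Barrett–Kiem–Wadas Point Cloud Embedding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrett, Kiem, and Wadas showed that sorting the projections of a cloud of $n$ points in $\mathbb{R}^d$ onto $n(d-1)+1$ pairwise non-parallel vectors from a weighted moment curve gives a bi-Lipschitz embedding. We give a short, self-contained proof of their theorem for all $n$ and $d$. Earlier proofs pass from injectivity to the lower Lipschitz bound by a compactness argument or a polyhedral subdivision. We replace that step with one orthogonal projection. The new step works for any projection vectors that make the map injective on clouds, provided that the sorted lists are kept in full.

## 1 Introduction and Background

### 1.1 Motivation

A cloud of $n$ points in $\mathbb{R}^d$ is usually stored as a $d\times n$ matrix, although the order of the columns carries no information. To pass such data to a Euclidean algorithm, one wants coordinates that forget the order and roughly preserve distances. A natural recipe is to project the cloud onto several fixed vectors, called templates, and sort each resulting list.

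Barrett, Kiem, and Wadas [4, Theorem 4.2] proved that this recipe succeeds for explicit families of $n(d-1)+1$ templates. They establish injectivity and then invoke a general stability theorem, which carries most of the difficulty. We prove their result (Theorem 3.1 below) from first principles.

After fixing notation, we review the known proofs in Section 2. Section 3 contains our entire proof and uses nothing from that review. In Section 4 we compare the arguments and record the constants obtained.

### 1.2 Metric Quotient

Fix $n,d\geq 1$ and let $V=\mathbb{R}^{d\times n}$. Vectors, matrices, and pairs of matrices all carry the Euclidean norm of their entries. The group $S_n$ acts on $V$ by permuting columns, and this action is linear and norm-preserving. The distance in $V/S_n$ between the orbits of $M$ and $W$ is

$$\delta(M,W)=\min_{\sigma\in S_n}\|M-\sigma\cdot W\|.$$

### 1.3 Sorted Embeddings

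Write $\mathtt{sort}(u)$ for the non-increasing rearrangement of a vector $u$.

**Definition 1.1** ([2]; Definition 4.1 in [4])**.** Given a matrix $A=[a_1,\dots,a_k]\in\mathbb{R}^{d\times k}$ of **templates**, put

$$\Phi_A:V\to\mathbb{R}^{kn},\qquad \Phi_A(M)=\big(\mathtt{sort}(M^Ta_1),\dots,\mathtt{sort}(M^Ta_k)\big).$$

Permuting the columns of $M$ does not change $\Phi_A(M)$, so there is an induced map $\Phi_A^{\downarrow}$ on $V/S_n$. We call $\Phi_A$ **separating** if $\Phi_A^{\downarrow}$ is injective. The map $\Phi_A^{\downarrow}$ is **bi-Lipschitz** if there are $\alpha,\beta>0$ with

$$\alpha\,\delta(M,W)\leq\|\Phi_A(M)-\Phi_A(W)\|\leq\beta\,\delta(M,W)\qquad\text{for all }M,W\in V. \tag{1}$$

The lower bound implies separation. The work lies in the converse.

**Question 1.1.** Can the lower bound in (1) be deduced from separation by linear algebra alone?

Lemma 3.2 shows that it can.

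## 2 Earlier Approaches

### 2.1 Separation

The proof of separation in [4] uses elementary symmetric polynomials, unisolvent sets, and unique factorization. A shorter argument is known: find a point common to the two clouds, delete it, and repeat. It works for any $n(d-1)+1$ templates of which every $d$ are linearly independent [5, Theorem 4]. The planar result is due to Rényi [7], and the general one to Holler, Schlüter, and Wirth; see [6, Section 1.2 and Lemma 2.6]. Our Lemma 3.3 is this known argument, specialized to the templates of [4].

### 2.2 From Separation to a Lower Bound

Counting arguments give lower Lipschitz bounds directly when there are $n!(d-1)+1$ templates in general position [2], or on the order of $n^2d$ of them [5]. With only $n(d-1)+1$ templates, the proofs known to us go through the following result.

**Theorem 2.1** (Theorem 3.10 in [2])**.** *If $\Phi_A$ is separating, then $\Phi_A^{\downarrow}$ is bi-Lipschitz.*

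Balan, Haghani, and Singh prove this by contradiction. They use compactness to find a point where the local lower bound vanishes, linearize near that point, and then study the resulting problem with the permutations held fixed. The theorem invoked in [4] is the extension to coorbit embeddings of finite groups by Balan and Tsoukanis [3], whose proof iterates such a local analysis.

The shortest earlier route we know uses piecewise linearity. It appears for multisets in Amir and Dym [1] and was isolated by Sverdlov, Davidson, Dym, and Amir.

**Theorem 2.2** (Lemma 3.4 in [8], as formulated in Lemma 1.3 of [9])**.** *Two non-negative piecewise linear functions on a compact convex polytope that have the same zero set are each bounded by a constant multiple of the other.*

One proves this by comparing the functions at the vertices of a common subdivision. The deduction of Theorem 2.1 is written out in [9, proof of Theorem 1.2]. Both distances in (1) are replaced by $\ell^1$ versions and restricted to a cube. The cube is subdivided according to the linear pieces of the map, the signs of the coordinate differences, and the optimal permutation. After Theorem 2.2 is applied, homogeneity and equivalence of norms give (1).

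## 3 Sorted Projections of Point Clouds

### 3.1 The Upper Bound

We begin with the standard half of (1); compare [2]. Let $\|A\|_{\mathrm{op}}$ be the largest singular value of $A$.

**Lemma 3.1.** *For every $A$, the upper bound in (1) holds with $\beta=\|A\|_{\mathrm{op}}$.*

*Proof.* The classical rearrangement inequality states that $\langle u,v\rangle\leq\langle\mathtt{sort}(u),\mathtt{sort}(v)\rangle$. Since sorting preserves norms, expanding squares gives $\|\mathtt{sort}(u)-\mathtt{sort}(v)\|\leq\|u-v\|$. So for every $\sigma\in S_n$,

$$\|\Phi_A(M)-\Phi_A(W)\|=\|\Phi_A(M)-\Phi_A(\sigma\cdot W)\|\leq\|(M-\sigma\cdot W)^TA\|\leq\|A\|_{\mathrm{op}}\|M-\sigma\cdot W\|.\qquad\square$$

### 3.2 The Lower Bound

For each tuple $P=(P_1,\dots,P_k)$ of $n\times n$ permutation matrices, define a linear map on *pairs* of clouds:

$$L_P:V\times V\to\mathbb{R}^{kn},\qquad L_P(M,W)=\big(M^Ta_i-P_iW^Ta_i\big)_{i=1}^k.$$

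Each $L_P$ is injective, hence bounded below, on the orthogonal complement of its kernel. There are finitely many tuples, so a single constant $c>0$ satisfies

$$\|L_P(E,F)\|\geq c\,\|(E,F)\|\qquad\text{for all }P\text{ and all }(E,F)\perp\ker L_P. \tag{2}$$

**Lemma 3.2.** *If $\Phi_A$ is separating, then the lower bound in (1) holds with $\alpha=c/\sqrt2$.*

*Proof.* Given $M,W\in V$, choose permutation matrices $Q_i$ and $R_i$ that sort $M^Ta_i$ and $W^Ta_i$ respectively, and set $P_i=Q_i^{-1}R_i$. Then $\|L_P(M,W)\|=\|\Phi_A(M)-\Phi_A(W)\|$. Decompose

$$(M,W)=(M_0,W_0)+(E,F),\qquad (M_0,W_0)\in\ker L_P,\quad (E,F)\perp\ker L_P.$$

The equation $L_P(M_0,W_0)=0$ says that each $M_0^Ta_i$ is a rearrangement of $W_0^Ta_i$. Thus $\Phi_A(M_0)=\Phi_A(W_0)$, and separation gives $M_0=\sigma\cdot W_0$ for some $\sigma\in S_n$. Since $L_P(E,F)=L_P(M,W)$, inequality (2) yields

$$\delta(M,W)\leq\|M-\sigma\cdot W\|=\|E-\sigma\cdot F\|\leq\sqrt2\,\|(E,F)\|\leq\frac{\sqrt2}{c}\,\|\Phi_A(M)-\Phi_A(W)\|.\qquad\square$$

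### 3.3 Separating Templates

The templates of [4] are values of the weighted moment map

$$\psi:\mathbb{R}^2\to\mathbb{R}^d,\qquad \psi(s,t)=\left(\binom{d-1}{\ell}^{1/2}s^{d-1-\ell}\,t^{\ell}\right)_{\ell=0}^{d-1}.$$

Let $k=n(d-1)+1$, take $z_1,\dots,z_k\in\mathbb{R}^2$ with no two on a common line through the origin, and put $a_i=\psi(z_i)$. For $d\geq2$ the hypothesis forces every $z_i\neq0$. For $d=1$ we may assume this too, because $\psi$ is the constant $1$.

A homogeneous polynomial $f(s,t)$ of degree less than $k$ that vanishes at every $z_i$ must be zero. Indeed, rotate coordinates so that no $z_i$ has second coordinate zero. Then $f(s,1)$ has $k$ distinct roots.

**Lemma 3.3.** *For these templates, $\Phi_A$ is separating.*

*Proof.* We show by induction on $r\leq n$ that two multisets $\{m_1,\dots,m_r\}$ and $\{w_1,\dots,w_r\}$ in $\mathbb{R}^d$ are equal if they have the same multiset of inner products with each $a_i$. The case $r=0$ is trivial. For $r\geq1$, the homogeneous polynomial

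$$f(z)=\prod_{j=1}^r\langle m_1-w_j,\psi(z)\rangle$$

vanishes at every $z_i$, because $\langle m_1,a_i\rangle$ is among the numbers $\langle w_j,a_i\rangle$. Its degree is $r(d-1)<k$, so $f=0$, and some factor is the zero polynomial. The coefficients of that factor are non-zero multiples of the entries of $m_1-w_j$, so $m_1=w_j$. Deleting this point from both multisets preserves the hypothesis, and induction applies. $\square$

Lemma 3.1 gives the upper bound, and Lemmas 3.2 and 3.3 together give the lower bound. This completes the proof of the embedding theorem.

**Theorem 3.1** (Theorem 4.2 in [4])**.** *Let $n,d\geq1$ and $k=n(d-1)+1$. Suppose that no two of $z_1,\dots,z_k\in\mathbb{R}^2$ lie on a common line through the origin, and set $A=[\psi(z_1),\dots,\psi(z_k)]$. Then $\Phi_A^{\downarrow}:\mathbb{R}^{d\times n}/S_n\to\mathbb{R}^{kn}$ is bi-Lipschitz.*

## 4 Discussion

### 4.1 Comparison

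Our contribution is the proof of Lemma 3.2, and its closest antecedent is [2]. Holding the permutations fixed is already part of the local analysis there. The subspaces $\ker L_P$ also underlie the separation criterion of [2, Proposition 3.8], restated in [6, Lemma 2.7]. What we add is that projecting an arbitrary pair of clouds onto one of these subspaces gives the global bound at once.

The earlier arguments keep track of the regions on which $\Phi_A$ is linear, either by staying near a point or by subdividing the space. This is unnecessary, because *every* pair in $\ker L_P$ has equal images under $\Phi_A$. We never need to know whether $Q_i$ and $R_i$ still sort the projections of $M_0$ and $W_0$.

As a result, the proof needs none of the sequences, stabilizers, or local estimates of [2] and [3]. Compared with the route through Theorem 2.2, it needs no polytopes, vertices, subdivisions, changes of norm, or rescaling. The only tool that replaces them is (2).

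The earlier methods of [3] and [8] remain more general, since they also cover maps that keep only part of each sorted list, such as max filters. Our argument does not apply to those maps: the equation $u=P_iv$ forces $\mathtt{sort}(u)=\mathtt{sort}(v)$, but $u_1=v_1$ does not force $\max u=\max v$.

### 4.2 Distortion

The conclusion of [4] asks for Lipschitz constants. When $\Phi_A$ is separating, we may take $c$ in (2) to be the smallest positive singular value among all the maps $L_P$. The distortion, meaning the least possible ratio $\beta/\alpha$ in (1), is then at most

$$\frac{\sqrt2\,\|A\|_{\mathrm{op}}}{c}.$$

For $d=1$ and $A=[1]$ we have $c=\sqrt2$, which gives the exact distortion $1$. In general $c$ is a minimum over $(n!)^k$ tuples, and we make no claim about how it depends on $n$ and $d$.

## 5 Conclusion

Theorem 3.1 follows from the rearrangement inequality, a count of the roots of a polynomial, and one orthogonal projection. Only the root count depends on the choice of templates, so Lemmas 3.1 and 3.2 also reprove Theorem 2.1 in full. A natural next step is to estimate $c$ for the equally spaced templates tested numerically in [4].
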